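\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\def\FP{\operatorname{FP}}
\def\tilG{\widetilde{G}}

\begin{document}

\noindent{\large\textbf{On graphical domination as an inclusion of neighborhoods: short proofs of the domination theorems for threshold-linear networks}}

\medskip
\noindent{\it Claude. Autonomous unpublished manuscript}

\section*{Abstract}
Curto \cite{curto} showed that deleting a dominated node from a finite simple directed graph preserves the fixed points of the associated gCTLNs and E-I TLNs (Theorem 1), and that repeated deletions end in the same graph whatever their order (Theorem 2). We give short, self-contained proofs of both theorems, for all parameters allowed in these two network families. Both proofs start by writing domination as a single inclusion of in-neighborhoods, and neither needs an auxiliary lemma. For Theorem 1, the inclusion lets us replace the fixed point equation of a dominated node $j$ by the equation $x_j=0$. For Theorem 2, it gives a description of the final graph in which no order of deletion appears.

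\tableofcontents

\section{Introduction: definitions and statement of results}

Graphical domination is a relation between two nodes of a directed graph. Curto, Geneson and Morrison \cite{fp-paper} introduced it to constrain the fixed points of combinatorial threshold-linear networks (CTLNs). Throughout, $G$ is a directed graph on $[n]=\{1,\ldots,n\}$ without loops or multiple edges. Edges in both directions between two nodes are allowed.

\begin{definition}\label{def:dom}
A node $k$ {\em dominates} a node $j$ in $G$ if $j\to k$, $k\not\to j$, and every $i\notin\{j,k\}$ with $i\to j$ also has $i\to k$. A graph in which no node is dominated is {\em domination free}.
\end{definition}

Let $N(i)=\{\ell\mid \ell\to i\}$ and $N[i]=N(i)\cup\{i\}$ be the open and closed in-neighborhoods of $i$ in $G$. Then
\begin{equation}\label{eq:inclusion}
k \text{ dominates } j \quad\Longleftrightarrow\quad N[j]\subseteq N(k).
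\end{equation}
Indeed, if $k$ dominates $j$, then $N[j]$ omits $k$ and each of its members sends an edge to $k$. Conversely, the inclusion supplies all the required edges, and since $k\notin N(k)$ it also forces $k\neq j$ and $k\not\to j$. For two nodes of an induced subgraph $G|_\omega$, the criterion reads $N[j]\cap\omega\subseteq N(k)$.

\paragraph{The networks.}
A threshold-linear network (TLN) is a system
\begin{equation}\label{eq:TLN}
\tau_i\frac{dx_i}{dt}=-x_i+[y_i]_+,\qquad y_i=\sum_\ell W_{i\ell}x_\ell+b_i,
\end{equation}
with real $W_{i\ell}$ and $b_i$, timescales $\tau_i>0$, and $[z]_+=\max\{z,0\}$. We call $x_i=[y_i]_+$ the {\em equation of neuron $i$}. A fixed point is a common solution of these equations, and is necessarily nonnegative.

A {\em generalized CTLN} (gCTLN) on $G$ has $\tau_i=1$, $b_i=\theta>0$, $W_{ii}=0$, and, for $\ell\neq i$,
$$W_{i\ell}=\begin{cases}-1+\varepsilon_\ell & \text{if } \ell\to i,\\ -1-\delta_\ell & \text{if } \ell\not\to i,\end{cases}$$
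where $0<\varepsilon_\ell<1$ and $\delta_\ell>0$. An {\em excitatory-inhibitory TLN} (E-I TLN) on $G$ has one additional, inhibitory neuron, and is defined in Section~\ref{sec:EI}. For either family, $\FP(G)$ denotes the collection of supports $\{i\in[n]\mid x_i>0\}$ of the fixed points. The network on an induced subgraph keeps the parameters of the original network.

\paragraph{The two theorems.}
We reprove the main results of Curto \cite{curto}.

\begin{theorem}[Theorem 1]\label{thm:one}
Let $j$ be a dominated node of $G$. The fixed points of any gCTLN or E-I TLN on $G$ are exactly the fixed points of the network on $G|_{[n]\setminus j}$, extended by $x_j=0$. In particular, $\FP(G)=\FP(G|_{[n]\setminus j})$.
\end{theorem}

Now delete nodes one at a time, each dominated in the graph present at that moment, until a domination-free graph remains. The result is called a {\em reduced graph} of $G$. For example, take the cycle $1\to2\to3\to1$ with a tail $5\to4\to1$. Node $5$ can be deleted because $N[5]=\{5\}=N(4)$. Node $4$ then becomes dominated by $1$, and deleting it leaves the cycle, which is domination free.

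We will prove that the reduced graph is unique by identifying its nodes.

\begin{definition}\label{def:protected}
A set $\sigma\subseteq[n]$ is {\em protected} if there are no $j\in\sigma$ and $k\in[n]$ such that $N[j]\cap\sigma\subseteq N(k)$.
\end{definition}

Note that $k$ may lie outside $\sigma$. In the terminology of \cite{fp-paper,curto}, a protected set is one with neither inside-in nor outside-in domination.

\begin{theorem}[Theorem 2]\label{thm:two}
The graph $G$ has exactly one reduced graph $\tilG$. Its node set is protected and contains every protected set.
\end{theorem}

The first sentence is Curto's theorem, and the second is a by-product of our proof. Applying Theorem 1 at each deletion gives the remaining conclusion of \cite{curto} about $\tilG$.

\begin{corollary}
Every gCTLN and every E-I TLN on $G$ satisfies $\FP(G)=\FP(\tilG)$.
\end{corollary}

\paragraph{Earlier proofs.}
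The only earlier proofs of these two theorems that we know are those in \cite{curto}. There, Theorem 1 passes through {\em input domination}, a set of four conditions on $(W,b)$ which are verified separately for each family. A comparison inequality is derived from them in a strict and a weak form. The strict form shows that deletion loses no fixed point, and a second argument, with the weak form, shows that it creates none. Comparing the inputs to $j$ and $k$ is also the basis of our proof, and we owe that idea to \cite{curto} and its precursors \cite{fp-paper,robust}. What changes is that the comparison follows directly from \eqref{eq:inclusion}, so input domination and its two verifications are not needed. We also use it to replace one equation by an equivalent one, which settles both directions together.

Theorem 2 is proved in \cite{curto} by showing that domination is transitive, that it passes to subgraphs, and hence that dominated nodes stay dominated. Two deletion sequences are then matched node by node. There is a parallel theory for the elimination of dominated strategies in games \cite{gkz,apt}. Apt's method \cite{apt} would replace the matching step by a confluence check and Newman's lemma, but would still require that dominated nodes stay dominated. Our proof uses none of these steps, and considers only one deletion sequence. The idea of admitting deleted nodes as dominators is borrowed from game theory, where it is called global dominance (see \cite{mr,cll} and \cite[Section 3.2]{apt}). The replacement of a deleted witness by its dominator also occurs in \cite{curto,apt}.

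\paragraph{Roadmap.}
Section~\ref{sec:EI} defines E-I TLNs and writes the two families in a common form. Section~\ref{sec:proofs} proves Theorems 1 and 2. It ends with the version of Theorem 1 for general TLNs, on which nothing else here depends.

\section{E-I TLNs and a common form for the inputs}\label{sec:EI}

Following \cite{curto}, which builds on \cite{lo}, an E-I TLN on $G$ has neurons $1,\ldots,n$ and $I$, with inputs
$$y_i=c_ix_i+\sum_{\ell\to i}a_\ell x_\ell-x_I+\theta\quad(i\in[n]),\qquad y_I=\sum_{\ell=1}^n c_\ell x_\ell.$$
Here $\theta>0$, $\tau_I>0$, $\tau_i=1$ for $i\in[n]$, and
\begin{equation}\label{eq:range}
a_i>0,\qquad c_i-a_i<1<c_i.
\end{equation}

For a gCTLN, set $a_i=\varepsilon_i+\delta_i$ and $c_i=1+\delta_i$, as in \cite{curto}. These satisfy \eqref{eq:range}. Adding $c_\ell$ to $W_{i\ell}$ gives $c_i$ if $\ell=i$, gives $a_\ell$ if $\ell\to i$, and gives $0$ otherwise. The input $y_i$ of a gCTLN is therefore the one displayed above, with $\sum_\ell c_\ell x_\ell$ in place of $x_I$.

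Given a state $x$, put $w(S)=\sum_{\ell\in S}a_\ell x_\ell$ for $S\subseteq[n]$. In both families, the input to $i\in[n]$ can now be written using either of its neighborhoods:
\begin{align}
y_i&=c_ix_i+w(N(i))-h \label{eq:open}\\
&=(c_i-a_i)x_i+w(N[i])-h. \label{eq:closed}
\end{align}
Here $h=x_I-\theta$ for an E-I TLN and $h=\sum_\ell c_\ell x_\ell-\theta$ for a gCTLN. What matters is that $h$ does not depend on $i$.

\section{Proofs of the two theorems}\label{sec:proofs}

\subsection{Deleting a dominated node}

We use the open neighborhood for the dominating node and the closed one for the dominated node.

\begin{proof}[Proof of Theorem 1]
Let $k$ dominate $j$, and let $x\geq0$ be any state satisfying the equation of $k$. Then $y_k\leq x_k\leq c_kx_k$, so $w(N(k))\leq h$ by \eqref{eq:open}. Since $N[j]\subseteq N(k)$, we also have $w(N[j])\leq h$, and \eqref{eq:closed} gives
\begin{equation}\label{eq:key}
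y_j\leq\lambda x_j,\qquad\text{where }\lambda=c_j-a_j<1.
\end{equation}
Thus $[y_j]_+=0$ if $x_j=0$, while $[y_j]_+<x_j$ if $x_j>0$. So, on nonnegative states satisfying the equation of $k$, the equation of $j$ is equivalent to $x_j=0$.

As $k\neq j$, we may make this replacement in the system of fixed point equations without changing its solutions. With $x_j=0$, the other equations are exactly those of the network on $G|_{[n]\setminus j}$.
\end{proof}

\subsection{Identifying the reduced graph $\tilG$}

\begin{proof}[Proof of Theorem 2]
A reduced graph exists because $G$ is finite. Fix any sequence of deletions ending in a reduced graph $G|_\rho$.

{\em Every protected set $\sigma$ lies in $\rho$.} Otherwise, let $j$ be the first node of $\sigma$ to be deleted. At that moment the graph is $G|_\omega$ with $\omega\supseteq\sigma$, and some $k$ dominates $j$ in it. Hence $N[j]\cap\sigma\subseteq N[j]\cap\omega\subseteq N(k)$, a contradiction.

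{\em The set $\rho$ is protected.} Otherwise, for some $j\in\rho$, the set $S=N[j]\cap\rho$ is contained in $N(k)$ for some $k\in[n]$. Choose such a $k$ that stays in the graph longest. If $k$ were deleted, its dominator at that moment would stay longer. That dominator would also receive an edge from every node of $S$, since $S\subseteq\rho$ is still present, contrary to the choice of $k$. So $k\in\rho$. But then $k$ dominates $j$ in $G|_\rho$, which is domination free.

Thus $\rho$ is the largest protected set, and this depends only on $G$.
\end{proof}

\subsection{Extension to general TLNs $(W,b)$}

Our proof of Theorem 1 bypasses the input domination theorem of \cite{curto}. For completeness, we show that it follows from the same replacement of one equation. It is stated in \cite{curto} for nondegenerate networks and with the third inequality below strict. Neither restriction is needed here, nor is either essential to the original argument.

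\begin{theorem}
In any TLN \eqref{eq:TLN}, suppose that two neurons $j\neq k$ satisfy
$$W_{ji}\leq W_{ki}\ \ (i\neq j,k),\qquad W_{jj}-W_{kj}<1,\qquad W_{jk}+1\leq W_{kk},\qquad b_j\leq b_k.$$
Then the fixed points are exactly those of the network with neuron $j$ deleted, extended by $x_j=0$.
\end{theorem}

\begin{proof}
If $x\geq0$ satisfies the equation of $k$, then
$$y_j\leq y_j-y_k+x_k\leq(W_{jj}-W_{kj})x_j,$$
because in the middle expression the constant term and the coefficient of each $x_i$ with $i\neq j$ are nonpositive. This is \eqref{eq:key} with $\lambda=W_{jj}-W_{kj}<1$. As before, the equation of $j$ may be replaced by $x_j=0$, which leaves the equations of the smaller network.
\end{proof}

\end{document}
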